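\documentclass[12pt, reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[left=3.2cm, right=3.2cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\R}{\mathbf{R}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\E}{\mathbf{E}}
\DeclareMathOperator{\supp}{supp}

\title[Expected multi-utility and countability]{Expected multi-utility over simple lotteries: a short proof of the countability dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
\noindent
Let $Z$ be a nonempty set of outcomes, and consider the weakly sequentially continuous preorders on the simple lotteries over $Z$ which satisfy the independence axiom. Leonetti showed that all of them have an expected multi-utility representation if and only if $Z$ is countable, and that the representation is then essentially unique. We give a short proof of this theorem, whose only external tool is the separation of a point from a closed convex cone in $\R^n$. For countable $Z$, the utilities are obtained by successive approximation on finite sets. For uncountable $Z$, a counterexample is obtained by using injections into the natural numbers as utilities on the countable subsets of $Z$.
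\end{abstract}

\maketitle
\thispagestyle{empty}

\section{Introduction}\label{sec:intro}

Let $\succsim$ be a possibly incomplete preference over the simple lotteries on a set $Z$. An \emph{expected multi-utility representation} of $\succsim$ is a nonempty set $U$ of functions $u: Z\to \R$ such that
\begin{equation}\label{eq:rep}
p\succsim q
\quad\Longleftrightarrow\quad
\forall u\in U,\ \ \E_p[u]\ge \E_q[u]
\end{equation}
for all simple lotteries $p,q$.

Expected utility without completeness was first studied systematically by Aumann \cite{Aumann}. Dubra, Maccheroni, and Ok \cite{DMO} characterized representations of the form \eqref{eq:rep} for Borel probability measures on a compact metric space. In \cite[Remark 1]{DMO} they asked whether independence and sequential continuity also suffice for preorders on simple lotteries. Leonetti \cite{Leonetti} settled the question: \emph{they suffice precisely when $Z$ is countable}, that is, finite or countably infinite. The aim of this note is to give a short and elementary proof of both halves of this result, uniqueness included. They are stated below as Theorems \ref{thm:positive} and \ref{thm:negative}.

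\subsection{Motivations}
The proof in \cite{Leonetti}, like the closely related work of McCarthy, Mikkola, and Thomas \cite{MMT}, encodes $\succsim$ as a cone in an infinite dimensional space and asks whether this cone is weakly closed. The role of countability is then explained by the theory of locally convex spaces.

We work instead with utilities defined on subsets of $Z$, and countability enters through its definition. If $Z$ can be enumerated, a utility can be built along the enumeration. If it cannot, then injections into $\N:=\{0,1,2,\ldots\}$ exist on each countable subset of $Z$ but not on $Z$. They define a preference which has a representation on each countable subset but not on $Z$. Such a preference satisfies the axioms automatically, because each axiom involves only countably many outcomes at a time.

\section{Preliminaries and Main results}\label{sec:main}

Fix a nonempty set $Z$. A \emph{lottery} is a finitely supported function $p: Z\to[0,1]$ whose values add up to $1$. We write $\Delta(S)$ for the set of lotteries supported in $S\subseteq Z$, and $\Delta:=\Delta(Z)$. The lottery concentrated at $z$ is $e_z$. If the real function $u$ is defined on the support of $p$, then $\E_p[u]:=\sum_{z\in\supp p}p(z)u(z)$.

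\begin{defi}\label{def:admissible}
A binary relation $\succsim$ on $\Delta$ is \emph{admissible} if it is reflexive and transitive and satisfies the following two axioms.
\begin{enumerate}
\item[(i)] \emph{Independence}: for all $p,q,r\in\Delta$ and $\alpha\in(0,1)$,
$$
p\succsim q\quad\Longleftrightarrow\quad \alpha p+(1-\alpha)r\succsim \alpha q+(1-\alpha)r.
$$
\item[(ii)] \emph{$w$-sequential continuity}: if $p_n\succsim q_n$ for all $n$, $p_n\to p$, and $q_n\to q$, then $p\succsim q$. Here $p_n\to p$ means that $\E_{p_n}[u]\to\E_p[u]$ for every $u\in\R^Z$.
\end{enumerate}
\end{defi}

By a \emph{convex cone} we mean a nonempty set closed under sums and under multiplication by nonnegative scalars. Spaces of functions $\R^S$ carry the topology of pointwise convergence. For nonempty $U\subseteq\R^Z$, let $\langle U\rangle$ be the closed convex hull of $\{\lambda u+\theta: \lambda>0,\, u\in U,\, \theta\in\R\}$. Equivalently, $\langle U\rangle$ is the smallest closed convex cone containing $U$ and the constant functions.

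The positive half of the result is \cite[Theorem 2.3]{Leonetti}.

\begin{thm}\label{thm:positive}
Suppose that $Z$ is countable. A binary relation on $\Delta$ is admissible if and only if it has an expected multi-utility representation. Any two such representations $U,V$ of the same relation satisfy $\langle U\rangle=\langle V\rangle$.
\end{thm}

The finite case is in \cite[Proposition 1]{DMO}. The existence statement also follows from \cite[Theorem 2.3]{MMT}, and \cite{Leonetti} credits a further proof to Cerreia-Vioglio. The argument in \cite{Leonetti} has three stages. A gliding hump construction shows that the cone of $\succsim$ is sequentially closed. A theorem on spaces of countable dimension \cite[Proposition 8.5.28]{PCB} shows that it is closed. Infinite dimensional duality then gives the utilities.

We need none of these stages. The finite dimensional lemma which yields uniqueness also shows that a utility on a finite set extends, up to a small error, to any larger finite set. It remains only to sum the errors, as in the classical Mittag-Leffler argument for inverse limits \cite[Chapter II, \S3.5]{Bourbaki}. For a related use of projective methods on cones in countable dimension, see Gutman and Emelyanenkov \cite{GE}.

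The negative half is \cite[Theorem 2.4]{Leonetti}.

\begin{thm}\label{thm:negative}
Suppose that $Z$ is uncountable. Then some admissible relation on $\Delta$ has no expected multi-utility representation.
\end{thm}

The example in \cite{Leonetti} is the sequential closure of a cone with one generator for each nonempty finite subset of an uncountable set. An earlier example \cite[Theorem 2.2 and Example 4.3]{MMT}, based on work of Klee \cite{Klee}, concerns mixture continuity; see also \cite{GEM} on nonclosed Archimedean cones. The shortest previous route to Theorem \ref{thm:negative} that we know starts from that example. One checks that the finite dimensional sections of its cone are closed, proves that every $w$-convergent sequence spans a finite dimensional space, and rules out separation by a pigeonhole argument.

Our example keeps only a pigeonhole argument: no cone is constructed, no set has to be proved closed, and no description of the convergent sequences is needed. The system of injections behind it is the one used by Waterhouse \cite{Waterhouse} to exhibit an empty inverse limit. We are not aware of an earlier use of it for preferences.

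Section \ref{sec:local} contains three lemmas, and the two theorems are proved in Section \ref{sec:proofs}. The only result used without proof is the following one, see \cite[Corollary 11.7.1]{Rockafellar}.

\medskip
\noindent\textbf{Separation.} \emph{If $C\subseteq\R^n$ is a closed convex cone and $x\in\R^n\setminus C$, then there is $y\in\R^n$ such that $x\cdot y<0\le c\cdot y$ for all $c\in C$.}

\section{Representations on Subsets of Outcomes}\label{sec:local}

Let $\succsim$ be a binary relation on $\Delta$ and let $S\subseteq Z$ be nonempty. A nonempty set $U$ of real functions, each defined at least on $S$, \emph{represents $\succsim$ on $S$} if \eqref{eq:rep} holds for all $p,q\in\Delta(S)$. Define
$$
M(S):=\{u\in\R^S: \E_p[u]\ge\E_q[u]\text{ for all }p,q\in\Delta(S)\text{ with }p\succsim q\}.
$$
This is a closed convex cone which contains the constants.

\begin{lem}\label{lem:axioms}
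Suppose that every countable subset of $Z$ is contained in a set on which $\succsim$ has a representation. Then $\succsim$ is admissible.
\end{lem}

\begin{proof}
An instance of reflexivity, transitivity, independence, or $w$-sequential continuity involves countably many lotteries. These lie in $\Delta(S)$ for some $S$ on which $\succsim$ has a representation $U$. For each $u\in U$, extended by zero where it is undefined, the relation $\E_p[u]\ge\E_q[u]$ has all four properties. So does the intersection of these relations, which agrees with $\succsim$ on $\Delta(S)$.
\end{proof}

The next two lemmas are finite dimensional forms of the standard existence and uniqueness arguments, cf. \cite{DMO}.

\begin{lem}\label{lem:finite}
If $\succsim$ is admissible and $F\subseteq Z$ is finite and nonempty, then $M(F)$ represents $\succsim$ on $F$.
\end{lem}

\begin{proof}
Set $C:=\{\lambda(p-q): \lambda>0,\ p,q\in\Delta(F),\ p\succsim q\}\subseteq\R^F$. We claim that, for all $p,q\in\Delta(F)$,
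\begin{equation}\label{eq:cone}
p\succsim q\quad\Longleftrightarrow\quad p-q\in C.
\end{equation}
Indeed, if $p-q=\lambda(p'-q')$ with $\lambda>0$ and $p'\succsim q'$, then $\alpha:=1/(1+\lambda)$ satisfies
$$
\alpha p+(1-\alpha)q'=\alpha q+(1-\alpha)p'\succsim \alpha q+(1-\alpha)q',
$$
so $p\succsim q$ by independence. The other implication is trivial.

Let $r$ be the uniform lottery on $F$, so that $r+x\in\Delta(F)$ for every small $x\in\R^F$ with zero sum. If $x,y\in C$ and $t>0$ is small, \eqref{eq:cone} gives $r+t(x+y)\succsim r+ty\succsim r$, hence $x+y\in C$. If $x_n\in C$ and $x_n\to x$, then for a small $t>0$ we have $r+tx_n\succsim r$ for all $n$, hence $r+tx\succsim r$ and $x\in C$. Since also $0\in C$, the set $C$ is a closed convex cone.

If $p,q\in\Delta(F)$ and $p\not\succsim q$, separating $p-q$ from $C$ now gives $u\in M(F)$ with $\E_p[u]<\E_q[u]$, as required.
\end{proof}

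\begin{lem}\label{lem:approx}
Let $F\subseteq S\subseteq Z$, with $F$ finite and nonempty. Let $K\subseteq\R^S$ be a convex cone which contains the constants and represents $\succsim$ on $F$. Then, for all $u\in M(F)$ and $\varepsilon>0$, there is $v\in K$ with $|v-u|\le\varepsilon$ on $F$.
\end{lem}

\begin{proof}
Otherwise $u$ can be separated from the closure of $\{v|_F: v\in K\}$, so some $x\in\R^F$ satisfies $x\cdot u<0\le x\cdot v|_F$ for all $v\in K$. Taking $v=\pm1$ shows that $x$ has zero sum. Normalizing its positive and negative parts, we write $x=\lambda(p-q)$ with $\lambda>0$ and $p,q\in\Delta(F)$. Then $p\succsim q$, because $K$ represents $\succsim$ on $F$, while $\E_p[u]<\E_q[u]$. This contradicts $u\in M(F)$.
\end{proof}

\section{Proof of Main Results}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:positive}]
\textsc{If part.} This is a special case of Lemma \ref{lem:axioms}.

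\medskip

\textsc{Only If part.} We show that $M(Z)$ is a representation. Given $p\not\succsim q$, we have to find $u\in M(Z)$ with $\E_p[u]<\E_q[u]$. Choose finite sets $F_0\subseteq F_1\subseteq\cdots$ with union $Z$ such that $p,q\in\Delta(F_0)$. By Lemma \ref{lem:finite} and rescaling, some $u_0\in M(F_0)$ satisfies $\E_q[u_0]-\E_p[u_0]=3$. By the same lemma, $M(F_n)$ represents $\succsim$ on $F_n$, hence on $F_{n-1}$. So Lemma \ref{lem:approx} gives recursively, for $n\ge1$,
$$
u_n\in M(F_n)\quad\text{with}\quad |u_n-u_{n-1}|\le 2^{-n}\ \text{ on }F_{n-1}.
$$
Thus $u(z):=\lim_n u_n(z)$ exists for every $z\in Z$. Any two lotteries lie in $\Delta(F_n)$ for all large $n$, so $u\in M(Z)$. Finally, $|u-u_0|\le1$ on $F_0$, whence $\E_q[u]-\E_p[u]\ge1$.

\medskip

\textsc{Uniqueness.} If $U$ is a representation, then $U\subseteq\langle U\rangle\subseteq M(Z)$, so $\langle U\rangle$ is a representation too. By Lemma \ref{lem:approx} with $K=\langle U\rangle$, each member of $M(Z)$ can be approximated on every finite set by members of $\langle U\rangle$. As $\langle U\rangle$ is closed, it equals $M(Z)$, which does not depend on $U$.
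\end{proof}

\medskip

\begin{proof}[Proof of Theorem \ref{thm:negative}]
Fix distinct $a,b\in Z$. For each countable $S\subseteq Z$ containing them, let $I(S)$ be the set of injections $u: S\to\N$ with $u(a)=0$ and $u(b)=1$. Given $p,q\in\Delta$, put $F:=\{a,b\}\cup\supp p\cup\supp q$ and define
$$
p\succsim q\quad\Longleftrightarrow\quad \forall u\in I(F),\ \ \E_p[u]\ge\E_q[u].
$$
An injection of a finite set into $\N$ extends to an injection of any countable superset. Hence each $I(S)$ represents $\succsim$ on $S$, and $\succsim$ is admissible by Lemma \ref{lem:axioms}.

Suppose that $\succsim$ has a representation on $Z$. Since $e_a\not\succsim e_b$, some $v\in M(Z)$ has $v(a)<v(b)$, and we may normalize it so that $v(a)=0$ and $v(b)=1$. Let $n\ge1$ and let $r$ be the uniform lottery on any $2n+1$ outcomes. The average of $2n+1$ distinct elements of $\N$ is at least $n$, so
$$
\tfrac1n\, r+\left(1-\tfrac1n\right)e_a\succsim e_b,
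$$
and therefore $\E_r[v]\ge n$. It follows that $\{z\in Z: v(z)<n\}$ has at most $2n$ elements. These sets cover $Z$, so $Z$ is countable, a contradiction.
\end{proof}

\section{Concluding Remarks}

The proofs also identify what the axioms say when $Z$ is an arbitrary nonempty set. By Lemma \ref{lem:axioms}, and by Theorem \ref{thm:positive} applied to subsets of $Z$, a relation on $\Delta$ is admissible if and only if it has a representation on every nonempty countable subset of $Z$. Moreover, the uniqueness argument does not use countability, so $\langle U\rangle=M(Z)$ whenever a representation $U$ exists.

The framework of dual pairs in \cite{Leonetti} serves further purposes. It yields, for instance, representations by bounded utilities under a stronger continuity axiom. We have not treated those variants here.

\end{document}
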